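\documentclass[10pt]{article}

\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\bfC{\mathbf{C}}
\def\bfP{\mathbf{P}}
\def\bfQ{\mathbf{Q}}
\def\bfB{\mathbf{B}}
\def\bfK{\mathbf{K}}
\def\bff{\mathbf{f}}
\def\bfg{\mathbf{g}}
\def\bfu{\boldsymbol{u}}
\def\bfv{\boldsymbol{v}}
\def\bfa{\boldsymbol{a}}
\def\bfb{\boldsymbol{b}}
\def\ones{\boldsymbol{1}}
\def\bfPi{\boldsymbol{\Pi}}
\def\tran{\mathsf{T}}
\def\OT{\mathrm{OT}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\src}{src}
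\DeclareMathOperator{\snk}{snk}
\DeclareMathOperator{\bias}{bias}

\begin{document}
\title{A Polynomial Lower Bound on the Dimension-Free Sweep Complexity\\ of Optimal Transport in Near-Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The Sinkhorn algorithm and its accelerated variants keep $O(n)$ numbers and sweep repeatedly through an $n\times n$ cost matrix $\bfC$. Their iteration bounds are polynomial in $\|\bfC\|_\infty/\varepsilon$. We show that a polynomial is unavoidable in any bound for such a method that does not depend on $n$. Every randomized algorithm that reads $\bfC$ in sequential sweeps, keeps $n\polylog n$ bits, and returns an $\varepsilon$-accurate plan or pair of dual potentials needs
$\Omega(\min\{\sqrt{\|\bfC\|_\infty/\varepsilon},\ \log\log n/\log\log\log n\})$
sweeps in the worst case. The hard instances have uniform marginals and two cost values. Consequently, for fixed $\varepsilon$ and large $n$, finding a $(1-\varepsilon)$-approximate bipartite matching in the semi-streaming model takes $\Omega(1/\sqrt{\varepsilon})$ passes. To our knowledge, the best earlier bound in this regime was $\Omega(\log(1/\varepsilon))$, and it assumed an unproved hypothesis on Ruzsa--Szemer\'edi graphs. Our bound is unconditional.\\

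\noindent
\textbf{Keywords.} Optimal transport, Sinkhorn algorithm, lower bounds, semi-streaming matching
\end{abstract}

\section{Introduction}
Optimal transport (OT) compares two probability distributions through the least cost at which one can be moved onto the other. It is now a standard tool in statistics, imaging and machine learning \cite{PC19}. For marginals $\bfa,\bfb\in\Delta_n$ and a cost matrix $\bfC\in\R_+^{n\times n}$, the Kantorovich problem and its dual read
\begin{align}\label{Kan}
\OT:=\min_{\bfP\in\bfPi(\bfa,\bfb)}\la\bfC,\bfP\ra
=\max\big\{\la\bff,\bfa\ra+\la\bfg,\bfb\ra:\ \bff_i+\bfg_j\leq\bfC_{ij}\text{ for all }i,j\big\},
\end{align}
where $\bfPi(\bfa,\bfb)$ is the set of non-negative matrices with row sums $\bfa$ and column sums $\bfb$.

Large instances are usually solved by the Sinkhorn algorithm \cite{Cuturi13}, which alternately rescales the rows and the columns of $\bfK=\exp(-\bfC/\gamma)$. An iteration is one product with $\bfK$ or $\bfK^\tran$. It can therefore be carried out in one \emph{sweep} through the entries of $\bfC$, with only a few vectors in memory. Altschuler, Weed and Rigollet \cite{AWR17} proved that $O(\|\bfC\|_\infty^3\log n/\varepsilon^3)$ iterations give an $\varepsilon$-accurate plan, and Dvurechensky, Gasnikov and Kroshnin \cite{DGK18} obtained $O(\|\bfC\|_\infty^2\log n/\varepsilon^2)$ after perturbing the marginals. Luo, Yang and Wei \cite{LYW23} removed the perturbation. Using the equicontinuity of the dual variables, they showed that marginal error $\delta$ is reached in $O(1+\|\bfC\|_\infty/(\gamma\delta))$ iterations. This count is dimension-free, and $n$ enters their final bound on the iterations only through the choice of $\gamma$.

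Other methods access the data in the same way. For $\|\bfC\|_\infty=1$, an extragradient scheme needs $O(\varepsilon^{-1}\log n\log\varepsilon^{-1})$ sweeps and linear memory \cite{JST19,AJJST22}; see also \cite{BL25,CX26}. For uniform marginals and costs in $\{0,1\}$, where \eqref{Kan} is maximum bipartite matching, an auction needs $O(\varepsilon^{-2})$ sweeps with no dependence on $n$ \cite{ALT21}. All these bounds are polynomial in $1/\varepsilon$. With unrestricted memory and access, by contrast, nearly quadratic time and polylogarithmic dependence on $1/\varepsilon$ can be had together \cite{BLN20}. It is thus natural to ask whether the polynomial reflects the particular updates or the access pattern that they share. Could a better method with the memory of Sinkhorn finish in, say, $O(\log(1/\varepsilon))$ sweeps for every $n$?

Algorithms of this kind are called semi-streaming algorithms, and their limits have been studied mainly for matching. Exact solutions need $\Omega(\log n/\log\log n)$ passes \cite{GO16}; see also \cite{CKP21}. Much less is known when $\varepsilon$ is fixed. Approximation ratios close to one have been excluded for one pass \cite{GKK12,Kap13,Kap21} and for two passes \cite{KN24}. For more passes, the strongest result known to us is due to Assadi and Sundaresan \cite{AS23}. It gives $\Omega(\log(1/\varepsilon))$ passes under the hypothesis that some $n$-vertex graphs contain $n^{\Omega(1)}$ edge-disjoint induced matchings of size $\Theta(n)$.

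\textbf{Main contributions.}
We answer the above question in the negative. Any sweep algorithm (Definition~\ref{def:model}) that keeps at most $ne^{\sqrt{\log n}}$ bits and returns an $\varepsilon$-accurate plan or dual pair with probability $2/3$ needs
\begin{align}\label{mainbound}
\Omega\left(\min\left\{\sqrt{\frac{\|\bfC\|_\infty}{\varepsilon}},\ \frac{\log\log n}{\log\log\log n}\right\}\right)
\end{align}
sweeps in the worst case (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). No assumption is made on the form of the iterates or on the running time. Analogous bounds follow for approximate bipartite matching and vertex cover, and for the scaling problem that Sinkhorn solves when $\gamma=\delta/\log n$. For finding a matching at fixed $\varepsilon$, this improves the bound of \cite{AS23} exponentially and removes its hypothesis. Together with \cite{ALT21}, it shows that the best dimension-free pass bound for bipartite matching is $\varepsilon^{-\Theta(1)}$. The result does not cover random access to $\bfC$ or the estimation of the number $\OT$ alone; see Remark~\ref{rem:limits}.

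The proof builds a network of $L$ layers in which the set of sites receiving mass in one layer encodes the addresses of the useful arcs in the next. Each layer corrupts only an $O(1/L)$ fraction of the addresses, at the price of using only a $\Theta(1/L)$ fraction of its capacity. These losses add up over the layers instead of multiplying, which is why $\varepsilon$ can be as large as $\Theta(1/L^2)$.

\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex and $\ones_n$ for the all-one vector. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Logarithms are natural unless a base is shown, and $H$ is the Shannon entropy. For a random variable $X$ with values in a finite set $\Theta$ and another random variable $W$, let
\[
\bias(X\mid W):=\frac12\sum_{x\in\Theta}\Big|\Pr(X=x\mid W)-\frac1{|\Theta|}\Big|.
\]
This is a function of $W$ with values in $[0,1]$. By Pinsker's inequality,
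\begin{align}\label{pinsker}
2\,\E\big[\bias(X\mid W)^2\big]\leq\log|\Theta|-H(X\mid W).
\end{align}

\section{Tree Pointer Chasing and Its Complexity}\label{sec:pointer}
We begin with the communication problem that will be embedded in \eqref{Kan}. Fix $L\geq1$ and non-empty finite sets $V_0,Z_1,\dots,Z_L$, and put $V_k=V_{k-1}\times Z_k$. We view $V_0,\dots,V_L$ as the levels of a forest in which $(u,y)\in V_k$ is a child of $u\in V_{k-1}$. Elements of $V_0$ are \emph{roots} and elements of $V_L$ are \emph{leaves}. The ancestor of a leaf $v$ in $V_k$ is denoted by $v_k$. Fix also positive integers $t_1,\dots,t_L$, and let $\Theta_k=[t_k]$ for $k\leq L$ and $\Theta_{L+1}=\{0,1\}$.

\begin{definition}[Tree pointer chasing]\label{def:tpc}
An instance consists of tables
\[
\pi_0:V_0\to\Theta_1,\qquad \pi_k:V_k\times\Theta_k\to\Theta_{k+1}\quad(1\leq k\leq L).
\]
They assign a label to each vertex: $\lambda(r)=\pi_0(r)$ for a root $r$, and
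\[
\lambda(v)=\pi_k(v,\lambda(u))\quad\text{for }v=(u,y)\in V_k.
\]
Alice holds the tables of odd index and Bob holds those of even index. Their goal is to find the labels of the leaves, which are bits.
\end{definition}

In this section all table entries are independent and uniform. We fix a deterministic protocol with $L$ messages $M_1,\dots,M_L$ of $S$ bits each. The message $M_k$ is sent by the holder of $\pi_k$, and depends on that player's tables and on the earlier messages. Let $\xi$ be a uniform leaf, independent of the tables, and define
\[
X_k=\lambda(\xi_k),\qquad W_k=(\xi,M_1,\dots,M_k,X_0,\dots,X_{k-1}),\qquad d_k=\E\bias(X_k\mid W_k)
\]
for $0\leq k\leq L$. Since $W_0=\xi$, we have $d_0=0$. We will show that $d_k$ grows slowly. The argument adapts the analysis of ordinary pointer chasing by Nisan and Wigderson \cite{NW93}, in the information-theoretic form presented in \cite{Yeh20}.

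The first lemma is the usual rectangle property of protocols. Its proof is recalled in the appendix.
\begin{lemma}\label{lem:rect}
For $0\leq k\leq L$, the tables of Alice and the tables of Bob are conditionally independent given $W_k$.
\end{lemma}

The second lemma says that the messages reveal little about a typical entry of a large table.
\begin{lemma}\label{lem:typical}
For $1\leq k\leq L$ and $\theta\in\Theta_k$, let $\tau_{k,\theta}=\bias(\pi_k(\xi_k,\theta)\mid W_{k-1},M_k)$. Then
\[
\frac1{t_k}\sum_{\theta\in\Theta_k}\E\,\tau_{k,\theta}\leq\eta_k:=\sqrt{\frac{LS/|V_k|+\log(t_1\cdots t_L)}{2t_k}}.
\]
\end{lemma}
\begin{proof}
Write $M=(M_1,\dots,M_k)$, $R=(\pi_k(\xi_k,\theta))_{\theta\in\Theta_k}$ and $h=t_k\log|\Theta_{k+1}|$, so that $H(\pi_k)=|V_k|h$. The leaf $\xi$ is independent of $(\pi_k,M)$, and $\xi_k$ is uniform on $V_k$. By subadditivity of entropy,
\[
H(R\mid\xi,M)=\frac1{|V_k|}\sum_{u\in V_k}H(\pi_k(u,\cdot)\mid M)\geq\frac{H(\pi_k\mid M)}{|V_k|}\geq h-\frac{LS}{|V_k|}.
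\]
The pair $(W_{k-1},M_k)$ consists of $\xi$, $M$ and $(X_0,\dots,X_{k-2})$. The last of these takes at most $t_1\cdots t_L$ values, so
\[
H(R\mid W_{k-1},M_k)\geq h-\frac{LS}{|V_k|}-\log(t_1\cdots t_L)=h-2t_k\eta_k^2.
\]
Applying \eqref{pinsker} and then subadditivity again, we get
\[
2\sum_\theta\E\,\tau_{k,\theta}^2\leq h-\sum_\theta H(\pi_k(\xi_k,\theta)\mid W_{k-1},M_k)\leq h-H(R\mid W_{k-1},M_k)\leq2t_k\eta_k^2.
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The entry of $\pi_k$ that matters is selected by $X_{k-1}$, which is nearly uniform from the viewpoint of the sender of $M_k$. This leads to the following bound.
\begin{theorem}\label{thm:pointer}
Let $\widehat\lambda:V_L\to\{0,1\}$ be any labelling of the leaves that is determined by $M_1,\dots,M_L$. Then
\[
\Pr\big(\widehat\lambda(\xi)=\lambda(\xi)\big)\leq\frac12+\sum_{k=1}^L\eta_k.
\]
\end{theorem}
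\begin{proof}
Fix $1\leq k\leq L$. Given $W_{k-1}$, the label $X_{k-1}$ is a function of $\pi_{k-1}$, whereas $(M_k,\pi_k)$ is a function of the other player's tables. By Lemma~\ref{lem:rect}, $X_{k-1}$ and $(M_k,\pi_k)$ are conditionally independent given $W_{k-1}$. This has two consequences.

First, the law of $\pi_k$ given $W_k=(W_{k-1},M_k,X_{k-1})$ equals its law given $(W_{k-1},M_k)$. Since $X_k=\pi_k(\xi_k,X_{k-1})$, we obtain $\bias(X_k\mid W_k)=\tau_{k,X_{k-1}}$. Second, the law of $X_{k-1}$ given $(W_{k-1},M_k)$ equals its law given $W_{k-1}$. Each $\tau_{k,\theta}$ is a function of $(W_{k-1},M_k)$ with values in $[0,1]$. Therefore
\[
d_k=\E\sum_{\theta\in\Theta_k}\Pr(X_{k-1}=\theta\mid W_{k-1})\,\tau_{k,\theta}
\leq\E\bias(X_{k-1}\mid W_{k-1})+\frac1{t_k}\sum_{\theta\in\Theta_k}\E\,\tau_{k,\theta}\leq d_{k-1}+\eta_k,
\]
where the last step is Lemma~\ref{lem:typical}. Hence $d_L\leq\sum_k\eta_k$. Finally, $\widehat\lambda(\xi)$ is a function of $W_L$, so it equals the bit $X_L=\lambda(\xi)$ with probability at most $\frac12+d_L$.
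\end{proof}

\begin{remark}\label{rem:sizes}
We will apply Theorem~\ref{thm:pointer} with $S$ somewhat larger than the number of leaves. Then $t_k$ must exceed the number of leaves below a vertex of $V_k$, so the alphabets shrink rapidly with the depth. Hierarchies of sizes of this kind appear in earlier round lower bounds \cite{ANRW15,AKNS24}.
\end{remark}

\section{Sweep Algorithms and Their Complexity}\label{sec:sweep}
\begin{algorithm}[ht!]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{A general sweep algorithm}
\label{alg:sweep}
\begin{algorithmic}
\REQUIRE marginals $\bfa,\bfb$, sequential access to $\bfC$.
\STATE Initialize the memory
\FOR{at most $p$ sweeps}
\STATE Choose row-major or column-major order, forward or reversed, as a function of the memory
\FOR{each $(i,j)$ in the chosen order}
\STATE Replace the memory by a function of the memory and $(i,j,\bfC_{ij})$
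\ENDFOR
\ENDFOR
\ENSURE a plan $\bfP$ or a dual pair $(\bff,\bfg)$, as in Definition~\ref{def:model}.
\end{algorithmic}
\end{algorithm}

We now specify the class of algorithms. For $\bfP\in\R_+^{n\times n}$, let
\[
\Phi(\bfP):=\la\bfC,\bfP\ra+\|\bfC\|_\infty\big(\|\bfP\ones_n-\bfa\|_1+\|\bfP^\tran\ones_n-\bfb\|_1\big).
\]
On $\bfPi(\bfa,\bfb)$ this is the transport cost. Measuring accuracy by $\Phi$ also admits plans whose marginals are slightly wrong, which only strengthens a lower bound.

\begin{definition}[Sweep algorithm]\label{def:model}
A sweep algorithm with $p$ sweeps and $s$ bits has the form of Algorithm~\ref{alg:sweep}, where the memory, including the loop counters and the chosen order, occupies $s$ bits. All functions involved are arbitrary. They may depend on $n,\bfa,\bfb$ and on a random string, none of which is charged to the memory. The output is of one of two types.
\begin{enumerate}[label=(\roman*)]
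\item A matrix $\bfP\in\R_+^{n\times n}$ whose $i$-th row is determined by the final memory and the $i$-th row of $\bfC$. It is $\varepsilon$-accurate if $\Phi(\bfP)\leq\OT+\varepsilon$.
\item A pair $(\bff,\bfg)$ determined by the final memory. It is $\varepsilon$-accurate if $\bff_i+\bfg_j\leq\bfC_{ij}$ for all $i,j$ and $\la\bff,\bfa\ra+\la\bfg,\bfb\ra\geq\OT-\varepsilon$.
\end{enumerate}
\end{definition}

\begin{remark}
Type (i) includes sparse plans stored explicitly. It also includes dense plans such as $\diag(\bfu)\bfK\diag(\bfv)$, with or without the rank-one correction from the rounding step of \cite{AWR17}. Thus Sinkhorn and its overrelaxed, annealed and momentum variants are sweep algorithms with $n\polylog n$ bits whenever they are run with $\polylog n$ bits per number. The model further allows an algorithm to store a sparse sample of $\bfC$ and to solve any subproblem on it exactly.
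\end{remark}

To embed pointer chasing in \eqref{Kan}, we need to represent a label by a set of sites in such a way that it can be read from almost everywhere. The next lemma provides this representation. It is a version on a torus of the construction from nearly orthogonal vectors introduced in \cite{FLN02} and developed for one-pass matching bounds in \cite{GKK12,Kap13}. A full proof is given in the appendix.

\begin{lemma}\label{lem:gadget}
For all integers $q\geq2$ and $t\geq3$, there is a finite set $Z$ with
\[
\log t\leq\log|Z|\leq14q^2\log t\cdot\log(7q^2\log t),
\]
together with subsets $A_\theta,B_\theta\subseteq Z$ and maps $\rho_\theta:Z\to A_\theta$ for $\theta\in[t]$, such that
\begin{enumerate}[label=(\alph*)]
\item every point of $A_\theta$ has exactly $q$ preimages under $\rho_\theta$;
\item $|B_\theta|=2|Z|/q$;
\item if $y\notin B_\theta$ and $\rho_{\theta'}(y)\in A_\theta$, then $\theta'=\theta$.
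\end{enumerate}
\end{lemma}

Suppose that mass is available on $A_\theta$, and that a point $y$ can draw from $\rho_1(y),\dots,\rho_t(y)$. By (c), unless $y$ lies in the small set $B_\theta$, only the $\theta$-th of these supplies is available. We use this to select an entry of a table at $y$, and the selected entry determines where the mass is placed in a new set attached to $y$.

\begin{definition}[Transport instance]\label{def:instance}
Let $q\geq2$ and $t_1,\dots,t_L\geq3$. Let $Z_k,A^k_\theta,B^k_\theta,\rho^k_\theta$ be given by Lemma~\ref{lem:gadget} with parameters $(q,t_k)$, and consider tables $\pi_0,\dots,\pi_L$ as in Definition~\ref{def:tpc}. Write $N=|V_L|$ and let $n\geq2N(1+qL)$. Each row and each column of an $n\times n$ matrix is assigned to a \emph{site} as follows.
\begin{center}
\normalfont
\begin{tabular}{llcc}
\hline
Site & Layer & Number of rows & Number of columns\\
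\hline
source $\src(r)$, $r\in V_0$ & $0$ & $2N/|V_0|$ & $0$\\
inner site $[u,z]$, $u\in V_{k-1}$, $z\in Z_k$ & $k\in[L]$ & $2qN/|V_k|$ & $2qN/|V_k|$\\
sink $\snk(v)$, $v\in V_L$ & $L+1$ & $0$ & $1$\\
overflow site $\bot$ & none & $0$ & $N$\\
padding site & none & $n-2N(1+qL)$ & $n-2N(1+qL)$\\
\hline
\end{tabular}
\end{center}
The sites are joined by the following arcs:
\begin{align}
\src(r)&\to[r,z] &&\text{for } r\in V_0,\ z\in A^1_{\pi_0(r)};\label{arc1}\\
[u,\rho^k_\theta(y)]&\to[v,z] &&\text{for } 1\leq k<L,\ v=(u,y)\in V_k,\ \theta\in\Theta_k,\ z\in A^{k+1}_{\pi_k(v,\theta)};\label{arc2}\\
[u,\rho^L_\theta(y)]&\to\snk(v) &&\text{for } v=(u,y)\in V_L,\ \theta\in\Theta_L\text{ with }\pi_L(v,\theta)=1.\label{arc3}
\end{align}
For sites $x,x'$, set $c(x,x')=0$ if $x=x'$ or $x\to x'$ is an arc, and $c(x,x')=1$ otherwise. The marginals are $\bfa=\bfb=\ones_n/n$, and $\bfC_{ij}=c(x,x')$ when row $i$ belongs to $x$ and column $j$ belongs to $x'$.
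\end{definition}

Note that $\|\bfC\|_\infty=1$, and that the arcs from layer $k$ to layer $k+1$ depend on $\pi_k$ only. The next four lemmas hold for every choice of the tables. We call a mass of $1/n$ a \emph{unit}, and write
\[
T:=\{v\in V_L:\lambda(v)=1\},\qquad U:=\frac{2LN}{q}.
\]
The first lemma is the key property of the construction: up to a loss that is linear in $L$, the network computes the labels.

\begin{lemma}\label{lem:reach}
There are at most $U$ leaves $v\notin T$ for which $\snk(v)$ can be reached from a source along arcs.
\end{lemma}
\begin{proof}
Call every root \emph{clean}, and call $v=(u,y)\in V_k$ clean if $u$ is clean and $y\notin B^k_{\lambda(u)}$. By Lemma~\ref{lem:gadget}(b), a fraction $2/q$ of the children of a clean vertex are not clean. Hence at most $2LN/q=U$ leaves are not clean.

We claim that if $v\in V_k$ is clean, $k<L$, and $[v,z]$ is reachable, then $z\in A^{k+1}_{\lambda(v)}$. For $k=0$ this is \eqref{arc1}. Let $k\geq1$ and $v=(u,y)$. By \eqref{arc2}, there is $\theta$ such that $[u,\rho^k_\theta(y)]$ is reachable and $z\in A^{k+1}_{\pi_k(v,\theta)}$. The induction hypothesis gives $\rho^k_\theta(y)\in A^k_{\lambda(u)}$. As $y\notin B^k_{\lambda(u)}$, Lemma~\ref{lem:gadget}(c) forces $\theta=\lambda(u)$. Thus $\pi_k(v,\theta)=\lambda(v)$, which proves the claim.

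Now let $v=(u,y)$ be a clean leaf whose sink is reachable. By \eqref{arc3}, there is $\theta$ such that $[u,\rho^L_\theta(y)]$ is reachable and $\pi_L(v,\theta)=1$. The claim and Lemma~\ref{lem:gadget}(c) again force $\theta=\lambda(u)$, so $v\in T$.
\end{proof}

In the other direction, all sinks of leaves in $T$ can be served at once. For $v=(r,y_1,\dots,y_L)\in T$, define the \emph{route} of $v$ by
\[
x_0=\src(r),\qquad x_k=\big[v_{k-1},\rho^k_{\lambda(v_{k-1})}(y_k)\big]\quad(1\leq k\leq L),\qquad x_{L+1}=\snk(v).
\]
Since $\rho^k_\theta$ maps into $A^k_\theta$, each $x_k\to x_{k+1}$ is an arc. For $k=0$ this is \eqref{arc1}, and for $k\geq1$ it is \eqref{arc2} or \eqref{arc3} with $\theta=\lambda(v_{k-1})$. Let $\ell(x)$ be the number of routes through an inner site $x$. The \emph{reference plan} moves mass between sites as follows.
\begin{itemize}
\item For every leaf, one unit goes from the source of its root to $\bot$.
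\item For every $v\in T$, one unit goes along each arc of the route of $v$.
\item For every leaf $v\notin T$, one unit goes directly from the source of its root to $\snk(v)$.
\item The remaining mass of each inner site and of the padding site stays at that site.
\end{itemize}

\begin{lemma}\label{lem:reference}
The reference plan defines an element of $\bfPi(\bfa,\bfb)$ of cost $(2N-|T|)/n$. It leaves at least $\ell(x)$ units in place at each inner site $x$.
\end{lemma}
\begin{proof}
A source sends two units for each of the $N/|V_0|$ leaves below its root, which matches its number of rows. Each sink receives one unit, and $\bot$ receives $N$ units. If the route of $v$ passes through $x=[u,z]$ in layer $k$, then $v_{k-1}=u$ and $\rho^k_{\lambda(u)}(y_k)=z$. By Lemma~\ref{lem:gadget}(a), this leaves at most $q$ choices for $v_k$, so $\ell(x)\leq qN/|V_k|$. The site $x$ sends $\ell(x)$ units to other sites and receives $\ell(x)$ units from them. Its rows and columns are therefore both completed by the $2qN/|V_k|-\ell(x)\geq\ell(x)$ units that stay. Spreading each amount evenly over the rows and columns of the sites involved gives a feasible plan. Only the first and third items have a cost, and they contain $N$ and $N-|T|$ units.
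\end{proof}

We next recover the labels from an accurate output. For $\bfP\in\R_+^{n\times n}$, let $\bfP^0$ be obtained from $\bfP$ by setting to zero the entries of cost one. A set $F$ of entries of cost zero is a \emph{skeleton} of $\bfP$ if some non-negative matrix supported on $F$ has the same row and column sums as $\bfP^0$. An entry of $F$ either stays within a site or represents an arc. Let $T(F)$ be the set of leaves whose sinks can be reached from a source along arcs represented in $F$. This set can be computed from $F$ without knowing the tables.

\begin{lemma}\label{lem:primal}
We have
\begin{align}\label{OTrange}
2N-|T|-U\leq n\cdot\OT\leq2N-|T|.
\end{align}
Moreover, if $\Phi(\bfP)\leq\OT+\varepsilon$ and $F$ is a skeleton of $\bfP$, then $T(F)$ and $T$ differ in at most $2U+n\varepsilon$ leaves.
\end{lemma}
\begin{proof}
Let $\bfP\geq0$ be arbitrary, let $F$ be a skeleton of $\bfP$, and let $\bfQ$ be the corresponding matrix supported on $F$. Denote by $I$ and $J$ the sets of rows and columns of the sites that are reachable along arcs represented in $F$, including the sources themselves. Inner sites have as many rows as columns, so $|I|-|J|=2N-|T(F)|$. Every non-zero entry of $\bfQ$ with row in $I$ has its column in $J$. Hence
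\[
\sum_{i\in I}(\bfP^0\ones_n)_i=\sum_{i\in I}(\bfQ\ones_n)_i\leq\sum_{j\in J}(\bfQ^\tran\ones_n)_j\leq\sum_{j\in J}(\bfP^\tran\ones_n)_j\leq\frac{|J|}{n}+\|\bfP^\tran\ones_n-\bfb\|_1.
\]
Since $\|\bfP-\bfP^0\|_1=\la\bfC,\bfP\ra$, the left side is at least $|I|/n-\|\bfP\ones_n-\bfa\|_1-\la\bfC,\bfP\ra$. It follows that
\begin{align}\label{cut}
n\,\Phi(\bfP)\geq2N-|T(F)|.
\end{align}
Lemma~\ref{lem:reach} gives $|T(F)\setminus T|\leq U$. Taking an optimal plan for $\bfP$ and the support of $\bfP^0$ for $F$ yields the lower bound in \eqref{OTrange}. The upper bound is Lemma~\ref{lem:reference}.

If $\Phi(\bfP)\leq\OT+\varepsilon$, then \eqref{OTrange} and \eqref{cut} give $|T(F)|\geq|T|-n\varepsilon$. Thus
\[
|T\setminus T(F)|=|T|-|T(F)|+|T(F)\setminus T|\leq n\varepsilon+U,
\]
and adding $|T(F)\setminus T|\leq U$ proves the second claim.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $(\bff,\bfg)$ be an $\varepsilon$-accurate dual pair, and let $\psi(x)$ be the average of $\bfg$ over the columns of the site $x$. Then the set
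\[
T(\bfg):=\{v\in V_L:\ \psi(\bot)-\psi(\snk(v))>1/2\}
\]
and $T$ differ in at most $2U+2n\varepsilon$ leaves.
\end{lemma}
\begin{proof}
Let $\phi(x)$ be the average of $\bff$ over the rows of $x$. Dual feasibility shows that the slack
\[
\sigma(x,x'):=c(x,x')-\phi(x)-\psi(x')
\]
is non-negative. By Lemma~\ref{lem:reference} and \eqref{OTrange}, its sum over all units of the reference plan is
\begin{align}\label{slack}
2N-|T|-n\big(\la\bff,\bfa\ra+\la\bfg,\bfb\ra\big)\leq U+n\varepsilon.
\end{align}
Consider a leaf $v$, and let $x_0$ be the source of its root. If $v\notin T$, then
\[
\psi(\bot)-\psi(\snk(v))=\sigma(x_0,\snk(v))-\sigma(x_0,\bot)\leq\sigma(x_0,\snk(v)).
\]
If $v\in T$, summing $\phi(x_k)+\psi(x_{k+1})\leq0$ over its route gives $\phi(x_0)+\psi(\snk(v))\leq\sum_{k=1}^L\sigma(x_k,x_k)$. Therefore
\[
\psi(\bot)-\psi(\snk(v))\geq1-\sigma(x_0,\bot)-\sum_{k=1}^L\sigma(x_k,x_k).
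\]
Assign to each $v\notin T$ its direct unit from $x_0$ to $\snk(v)$. Assign to each $v\in T$ its unit from $x_0$ to $\bot$ and one staying unit at each of $x_1,\dots,x_L$. By Lemma~\ref{lem:reference}, this can be done without assigning any unit twice. The two inequalities show that a leaf on which $T(\bfg)$ and $T$ differ is assigned a total slack of at least $1/2$. The claim now follows from \eqref{slack}.
\end{proof}

We can now prove the main theorem. Scaling $\bfC$ and $\varepsilon$ by a common factor extends it to any value of $\|\bfC\|_\infty$.

\begin{theorem}\label{thm:main}
Let $n\geq16$, $p\geq1$ and $\Lambda\geq\log_2n$ be integers, and let $\varepsilon>0$. Suppose that
\begin{align}\label{condition}
\varepsilon\leq\frac1{(200(p+1))^2}\qquad\text{and}\qquad\big(10^7p^2\log\log n\big)^{2p+2}\log\Lambda\leq\log n.
\end{align}
Then for every sweep algorithm with $p$ sweeps and $n\Lambda$ bits, there is a cost matrix $\bfC\in\{0,1\}^{n\times n}$ on which, with uniform marginals, the output is $\varepsilon$-accurate with probability less than $2/3$.
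\end{theorem}
\begin{proof}
\emph{Choice of the sizes.} Set
\[
L=2p+2,\qquad q=64L,\qquad\Gamma=10^6L^5\Lambda.
\]
Start from $t_L=\Gamma$. For $k=L,\dots,1$, take $Z_k$ from Lemma~\ref{lem:gadget} with parameters $(q,t_k)$, and put $t_{k-1}=t_k|Z_k|$. Thus $t_k=\Gamma|Z_{k+1}|\cdots|Z_L|$ for $0\leq k\leq L$.

We check that $t_0\leq n$. Let $\kappa=30q^2\log\log n$. Since $L\geq4$ and $\log\Lambda\geq1$, we have $\log\Gamma\leq(15+5L)\log\Lambda\leq3^L\log\Lambda$. Since $q\leq256p$, we have $3\kappa\leq10^7p^2\log\log n$. So \eqref{condition} implies
\[
\kappa^L\log\Gamma\leq\log n.
\]
As $\log\log n\geq1$, this also gives $7q^2\leq\log n$. Whenever $t_k\leq n$, Lemma~\ref{lem:gadget} then yields
\[
\log t_{k-1}\leq(1+28q^2\log\log n)\log t_k\leq\kappa\log t_k.
\]
By downward induction, $\log t_k\leq\kappa^{L-k}\log\Gamma\leq\log n$ for all $k$, as required.

Let $m=2(1+qL)|Z_1|\cdots|Z_L|$. Because $2(1+qL)\leq\Gamma$, we have $m\leq t_0\leq n$. Take $|V_0|=\lfloor n/m\rfloor$. Then $2N(1+qL)=m|V_0|$ lies between $n/2$ and $n$, so Definition~\ref{def:instance} applies and
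\begin{align}\label{sizes}
n\leq260L^2N,\qquad U=\frac N{32},\qquad n\varepsilon\leq\frac{260L^2N}{(100L)^2}\leq\frac N{32},\qquad t_k=\frac{\Gamma N}{|V_k|}.
\end{align}

\emph{From an algorithm to a protocol.} Say that an entry with row in layer $k$ and column in layer $k+1$ is \emph{owned} by the holder of $\pi_k$. No other entry depends on the tables. Order the rows so that those in odd layers come first, and the columns so that those in even layers come first. In each of the four orders allowed for a sweep, all entries owned by one player then precede all entries owned by the other.

Suppose that some algorithm is $\varepsilon$-accurate with probability at least $2/3$ on every cost matrix in $\{0,1\}^{n\times n}$. Draw the tables uniformly at random. By averaging, we can fix the random string so that the algorithm succeeds with probability at least $2/3$ over the tables. Alice starts to run it. Whenever the player running it needs an entry owned by the other, that player sends the memory and the other continues. This takes at most two messages per sweep.

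When the algorithm halts, two more messages are sent. The current player sends the final memory and a set of entries, and the other replies with a second set of entries. For an output of type (ii), both sets are empty. For an output $\bfP$ of type (i), they are chosen as follows. Alice knows the rows of $\bfC$ in odd layers, and Bob knows all other rows. From the final memory, each player can therefore compute the corresponding rows of $\bfP^0$. View this part of $\bfP^0$ as a weighted bipartite graph. While its support contains a cycle, alternately add and subtract a common amount around the cycle until an entry vanishes. This preserves non-negativity and all row and column sums, and it ends with a forest, which the player sends. The union $F$ of the two forests is a skeleton of $\bfP$.

There are at most $(2n)^{2n}$ forests on $2n$ vertices, so a forest can be described by $3n\Lambda$ bits. After padding, we have a protocol of the form considered in Section~\ref{sec:pointer}, with $L=2p+2$ alternating messages of $S=6n\Lambda$ bits.

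\emph{The contradiction.} Let $\widehat\lambda$ be the indicator of $T(F)$ for type (i) and of $T(\bfg)$ for type (ii). It is determined by the messages. When the algorithm succeeds, Lemmas~\ref{lem:primal} and \ref{lem:dual} together with \eqref{sizes} show that $\widehat\lambda$ is wrong on at most $2U+2n\varepsilon\leq N/8$ leaves. Hence
\[
\Pr\big(\widehat\lambda(\xi)=\lambda(\xi)\big)\geq\frac23\cdot\frac78=\frac7{12}.
\]
On the other hand, $t_k\leq|Z_k|$ gives $\log(t_1\cdots t_L)\leq\log n\leq\Lambda$. By \eqref{sizes},
\[
\eta_k^2\leq\frac{1560L^3\Lambda N/|V_k|+\Lambda}{2\cdot10^6L^5\Lambda N/|V_k|}\leq\frac{1561}{2\cdot10^6L^2}<\Big(\frac{0.03}{L}\Big)^2.
\]
Theorem~\ref{thm:pointer} therefore bounds the same probability by $0.53<7/12$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:main}
There is an absolute constant $n_0$ such that the following holds for all $n\geq n_0$ and $\varepsilon>0$. Suppose that a sweep algorithm with $p\geq1$ sweeps and at most $ne^{\sqrt{\log n}}$ bits is $\varepsilon$-accurate with probability at least $2/3$ for uniform marginals and every $\bfC\in\{0,1\}^{n\times n}$. Then
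\begin{align}\label{pbound}
p+1>\min\left\{\frac1{200\sqrt\varepsilon},\ \frac{\log\log n}{13\log\log\log n}\right\}.
\end{align}
\end{corollary}
\begin{proof}
Take $\Lambda=\lceil e^{\sqrt{\log n}}\rceil$. If \eqref{pbound} fails, the first condition in \eqref{condition} holds. The logarithm of the left side of the second condition is then at most
\[
\frac{2\log\log n}{13\log\log\log n}\log\big(10^7(\log\log n)^3\big)+\log\log\Lambda=\Big(\frac6{13}+\frac12+o(1)\Big)\log\log n.
\]
This is less than $\log\log n$ for large $n$, which contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:matching}
Consider a $p$-pass streaming algorithm with $n\polylog n$ bits for bipartite graphs with $n$ vertices on each side, whose edges arrive in an adversarial order. Let $\nu$ denote the maximum size of a matching. Suppose that on every input, with probability at least $2/3$, the algorithm ends with a matching of size at least $(1-\varepsilon)\nu$ in memory. Then \eqref{pbound} holds for all large $n$. The same is true for finding a vertex cover of size at most $(1+\varepsilon)\nu$. Both statements hold even if the edges arrive grouped by their left endpoints.
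\end{corollary}
\begin{proof}
Given $\bfC\in\{0,1\}^{n\times n}$, feed the algorithm the entries of cost zero in row-major order. Birkhoff's theorem gives $\OT=1-\nu/n$. A matching of size at least $(1-\varepsilon)\nu$, completed arbitrarily to a permutation, gives a plan of cost at most $\OT+\varepsilon$. Given a vertex cover, set $\bff_i=0$ if row $i$ is in the cover and $\bff_i=1$ otherwise. Set $\bfg_j=-1$ if column $j$ is in the cover and $\bfg_j=0$ otherwise. This pair is feasible, and its value is at least $1-(1+\varepsilon)\nu/n\geq\OT-\varepsilon$. In both cases Corollary~\ref{cor:main} applies.
\end{proof}

\begin{remark}\label{rem:scaling}
The bound also applies to the scaling problem that Sinkhorn solves. Let $\bfB=\diag(\bfu)\bfK\diag(\bfv)$ with $\bfu,\bfv>0$, and suppose that $\|\bfB\ones_n-\bfa\|_1+\|\bfB^\tran\ones_n-\bfb\|_1\leq\delta\leq1$. By \cite[Lemma 7]{AWR17} and \cite[Lemma 3.1]{LYW23}, there is $\widehat\bfB\in\bfPi(\bfa,\bfb)$ with
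\[
\|\bfB-\widehat\bfB\|_1\leq2\delta,\qquad\la\bfC,\widehat\bfB\ra\leq\OT+(2+\delta)\gamma\log n+4\delta\|\bfC\|_\infty.
\]
For $\|\bfC\|_\infty\leq1$ and $\gamma=\delta/\log n$, it follows that $\Phi(\bfB)\leq\OT+10\delta$. So under the assumptions of Corollary~\ref{cor:main} on memory and success probability, an algorithm whose final memory determines such vectors $\bfu,\bfv$ obeys \eqref{pbound} with $\varepsilon=10\delta$.
\end{remark}

\begin{remark}\label{rem:limits}
The result has four limitations. First, the bound stops growing with $1/\varepsilon$ once it reaches the order $\log\log n/\log\log\log n$. It does not exclude, for example, an algorithm with $O(\log n\cdot\log(1/\varepsilon))$ sweeps, and the instances are far too large for numerical experiments. Second, it does not cover methods that choose each row or column adaptively, such as the Greenkhorn algorithm. Third, it concerns plans and dual potentials, and says nothing about estimating the optimal value alone. Fourth, it needs general cost matrices, since a cost given by $n$ points in low dimension can be stored in near-linear memory.
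\end{remark}

\section{Conclusion}
We have shown that, for fixed $\|\bfC\|_\infty/\varepsilon$ and large $n$, every sweep algorithm with $n\polylog n$ bits needs $\Omega(\sqrt{\|\bfC\|_\infty/\varepsilon})$ sweeps in the worst case to find an $\varepsilon$-accurate transport plan or dual pair. Within this access pattern and memory, no regularizer, schedule or acceleration can give a dimension-free bound that is subpolynomial in $1/\varepsilon$. For bipartite matching, the best dimension-free exponent of $1/\varepsilon$ now lies between $1/2$ and $2$. Its exact value remains open, as does the extension of the polynomial bound to smaller $\varepsilon$.

\appendix
\section{Supplementary Proofs for Lemmas~\ref{lem:rect} and \ref{lem:gadget}}
\begin{proof}[Proof of Lemma~\ref{lem:rect}]
Fix a value of $W_k$ that has positive probability. Conditioning on $\xi$ does not change the law of the tables. Once the earlier messages are fixed, the requirement that $M_i$ take its prescribed value concerns only the tables of its sender. Once $\xi$ and the earlier labels are fixed, the requirement that $X_i$ take its prescribed value concerns only $\pi_i$. The conditioning event is thus the intersection of an event determined by Alice's tables and an event determined by Bob's tables. Conditioning a product measure on such an event gives a product measure.
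\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Let $w=\lceil6q\log t\rceil\leq7q\log t$. A uniform word in $[2q]^w$ agrees with a fixed word in a binomial number of positions with mean $w/(2q)$. By the Chernoff bound, this number is at least $w/q$ with probability at most $e^{-w/(6q)}\leq1/t$. We can therefore choose $t$ words one after another so that any two agree in fewer than $w/q$ positions. Their graphs are subsets $D_1,\dots,D_t$ of $G=[w]\times[2q]$ with
\[
|D_\theta|=w,\qquad|D_\theta\cap D_{\theta'}|<\frac wq\quad\text{for }\theta\neq\theta'.
\]
Let $Z=(\mathbb{Z}/qw\mathbb{Z})^G$, and let $e_\theta\in Z$ be the indicator vector of $D_\theta$. These vectors are distinct, so $|Z|\geq t$. Also,
\[
\log|Z|=2qw\log(qw)\leq14q^2\log t\cdot\log(7q^2\log t).
\]
For $y\in Z$, let $\chi_\theta(y)\in\{0,\dots,qw-1\}$ be the residue of $\sum_{i\in D_\theta}y_i$ modulo $qw$. Define
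\[
A_\theta=\{y:\chi_\theta(y)<w\},\qquad B_\theta=\{y:\chi_\theta(y)<2w\},\qquad\rho_\theta(y)=y-\Big\lfloor\frac{\chi_\theta(y)}{w}\Big\rfloor e_\theta.
\]
Subtracting $e_\theta$ lowers $\chi_\theta$ by $w$ modulo $qw$. Hence $\rho_\theta$ maps into $A_\theta$, and the preimages of $z\in A_\theta$ are exactly the $q$ points $z+je_\theta$ with $0\leq j<q$. This proves (a). The function $\chi_\theta$ takes each of its $qw$ values equally often, which proves (b).

For (c), suppose that $\theta'\neq\theta$ and $z=\rho_{\theta'}(y)\in A_\theta$. Then $y=z+je_{\theta'}$ for some $0\leq j<q$, so
\[
\chi_\theta(y)\equiv\chi_\theta(z)+j\,|D_\theta\cap D_{\theta'}|\pmod{qw}.
\]
Both terms on the right lie in $[0,w)$, and $2w\leq qw$. Thus $\chi_\theta(y)<2w$, that is, $y\in B_\theta$.
\end{proof}
\end{document}
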